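# Worst-case Size of Dominators for Multiple-objective Quasiconvex Maximization on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa and Plastria proved that, when $k$ upper-semicontinuous quasiconvex functions are maximized on a polytope, the $(k-1)$-dimensional faces form a dominator. We determine how much of this set a single problem may need. For every $n$-dimensional polytope, every $2\le k\le n$ and every $\varepsilon>0$, we construct $k-2$ linear functions and two strictly convex polynomials for which every dominator contains more than a fraction $1-\varepsilon$ of the volume of every $(k-1)$-face. For continuous quasiconvex objectives the full volume is never needed. Two nonlinear objectives are necessary: with only one, there is a dominator whose relative volumes in the $(k-1)$-faces add up to at most the number of faces in a $(k-1)$-dimensional spanning tree. This last bound is best possible on simplices and cubes.

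**Key words:** Multiple-objective problems; Quasiconvex maximization; Dominators; Skeleton of a polytope; Lower bounds

## 1. Introduction

Let $S\subset\mathbb R^n$ be a polytope of dimension $n$, let $2\le k\le n$, and consider the problem

$$\max_{x\in S}F(x), \qquad (P[F;S])$$

where the components $F_1,\dots,F_k$ of $F$ are quasiconvex. A set $D\subset S$ is a *dominator* if for each $x\in S$ there is $y\in D$ with $F(y)\ge F(x)$ componentwise.

Let $f_j$ be the number of $j$-dimensional faces of $S$, and $\mathscr F^j$ their union, the $j$-skeleton. The main result of Carrizosa and Plastria [2] says that $\mathscr F^{k-1}$ is a dominator if all objectives but possibly one are upper-semicontinuous. For $k=2$ they propose to prune this dominator by Branch-and-Bound.

The dimension $k-1$ cannot be lowered: when $k$ barycentric coordinates are maximized on a simplex, every dominator contains a whole $(k-1)$-face. This example, however, uses only one face. Since the efficient values of any problem project injectively into $\mathbb R^{k-1}$, where the skeleton does not embed, one might expect that most of the skeleton can always be discarded. Our aim is to decide whether this is so.

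The closest lower bounds we know come from parametric linear programming. Murty [12] obtained exponentially long parametric paths, and there are deformed $n$-cubes, the first due to Goldfarb, all of whose $2^n$ vertices survive a projection to the plane, see [1, 6]. These yield biobjective linear problems with exponentially many efficient edges. But those edges form a path, so they are at most $2^n-1$ of the $n2^{n-1}$ edges. In the opposite direction, Rörig and Sanyal [13] give topological obstructions to preserving a whole skeleton under a linear projection. These works do not cover nonlinear objectives.

We measure a set by the sum of its relative volumes in the $(k-1)$-faces, so that $\mathscr F^{k-1}$ has size $f_{k-1}$, and we prove the following.

- On *every* polytope there are problems, with $k-2$ linear and two strictly convex polynomial objectives, all of whose dominators have size greater than $f_{k-1}-\varepsilon$. This is our main result (Proposition 9 and Corollary 10). The degrees depend on $S$, $k$ and $\varepsilon$.
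- For continuous quasiconvex objectives, some closed dominator in $\mathscr F^{k-1}$ has size less than $f_{k-1}$ (Proposition 12).
- If $k-1$ objectives are affine and the last is quasiconvex, some dominator in $\mathscr F^{k-1}$ has size at most $f_{k-2}-f_{k-3}+\dots+(-1)^{k-2}f_0+(-1)^{k-1}$. On simplices and cubes this cannot be lowered (Propositions 14 and 15).

For instance, for biobjective problems on $[0,1]^n$ the supremum of the sizes needed is $2^n-1$ if one objective is linear, and $n2^{n-1}$ if both are merely convex.

Section 2 contains the definitions and a tool for building objectives. Section 3 gives the main construction, and Sections 4 and 5 give the two upper bounds. Section 6 applies the construction to the solution methods of [2].

## 2. Sizes and sharp sets

Throughout, $d=k-1$, $\|\cdot\|$ is the Euclidean norm, $\operatorname{ri}$ denotes relative interior, and $\operatorname{vol}$ is $d$-dimensional Lebesgue outer measure.

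DEFINITION 1. *The* size *of $D\subset S$ is*

$$w(D)=\sum_{\sigma}\frac{\operatorname{vol}(D\cap\sigma)}{\operatorname{vol}(\sigma)},$$

*where $\sigma$ runs over the $d$-faces of $S$. We write $\omega[F;S]$ for the infimum of $w(D)$ over the dominators $D\subset\mathscr F^{d}$.*

We use two results of [2].

PROPOSITION 2 ([2, Propositions 19 and 3]).

1. *If all $F_i$ are quasiconvex and all but possibly one are upper-semicontinuous, then $\mathscr F^{d}$ is a dominator.*
2. *If all $F_i$ are upper-semicontinuous, the intersection of a nested family of compact dominators is a dominator.*

Part 1 gives $\omega[F;S]\le f_d$. This is the bound under study.

A family of $d$-faces is a *cycle* if every $(d-1)$-face lies in an even number of its members. Let $r_j$ be the rank over $\mathbb Z_2$ of the boundary map from $j$-faces to $(j-1)$-faces, with $r_0=1$. Then $r_d$ is the largest cardinality of a family of $d$-faces containing no nonempty cycle. It is the number of $d$-faces in a cellular spanning tree, see [4, 11]. Since $S$ is contractible,

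$$f_j=r_j+r_{j+1}\qquad(0\le j<n). \tag{2.1}$$

Hence $r_d=f_{d-1}-f_{d-2}+\dots+(-1)^{d-1}f_0+(-1)^d$. Moreover $r_d<f_d$, because $S$ has a $(d+1)$-face.

Our lower bounds use a uniform and global version of strict efficiency of order one, see [7, 10].

DEFINITION 3. *A set $K\subset S$ is* sharp *for $F$ if there is $c>0$ such that*

$$\min_{1\le i\le k}\bigl(F_i(y)-F_i(x)\bigr)\le-c\|y-x\|\qquad\text{for all }x\in K,\ y\in S. \tag{2.2}$$

LEMMA 4. *A sharp set is contained in every dominator. It remains sharp if a function with Lipschitz constant at most $c/2$ on $S$ is added to each $F_i$.*

*Proof.* If $x\in K$ and $F(y)\ge F(x)$, then (2.2) gives $y=x$. After the perturbation, (2.2) holds with $c/2$. □

For each $d$-face $\sigma$, fix an affine function $g_\sigma$ which is zero on $\sigma$ and positive on $S\setminus\sigma$.

LEMMA 5. *If a linear map $\pi$ is injective on the $d$-face $\sigma$, there is $\kappa>0$ such that*

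$$\|y-x\|\le\kappa\bigl(g_\sigma(y)+\|\pi(y-x)\|\bigr)\qquad\text{for all }x\in\sigma,\ y\in S.$$

*Proof.* Write $y=(1-\lambda)z+\lambda z'$, where $0\le\lambda\le1$, $z\in\sigma$, and $z'$ is a convex combination of vertices outside $\sigma$. As $g_\sigma$ is positive at these vertices, $\|y-z\|\le\lambda\operatorname{diam}S\le\kappa_1g_\sigma(y)$ for a constant $\kappa_1$. By injectivity there is a constant $\kappa_2$ with

$$\|z-x\|\le\kappa_2\|\pi(z-x)\|\le\kappa_2\bigl(\|\pi(y-x)\|+\|\pi\|\,\|y-z\|\bigr).$$

The two estimates give the result. □

The next lemma shows that convexity and sharpness need only be arranged within the fibres of a linear map.

LEMMA 6. *Let $L=(L_1,\dots,L_p):\mathbb R^n\to\mathbb R^p$ be linear, with $p\ge0$. Let $G_1,\dots,G_q$, $q\ge1$, be $C^2$ functions on $\mathbb R^n$ which are convex on each fibre of $L$. Suppose that $K\subset S$ and $c>0$ satisfy*

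$$\min_j\bigl(G_j(y)-G_j(x)\bigr)\le-c\|y-x\|\qquad\text{whenever }x\in K,\ y\in S,\ Ly=Lx. \tag{2.3}$$

*Then there are polynomials $P_1,\dots,P_q$, strictly convex on $\mathbb R^n$, such that $K$ is sharp for $F=(L_1,\dots,L_p,P_1,\dots,P_q)$.*

*Proof.* Choose $\beta>0$ with $\|x\|\le\beta$ on $S$. We modify each $G_j$ four times.

First add $\gamma\|x\|^2$, with $\gamma>0$ small. The Hessian $H(x)$ is now positive definite on $\ker L$.

Next add $M\|Lx\|^2$, a classical device [3]. On the compact set of pairs $(x,h)$ with $\|x\|\le2\beta$, $\|h\|=1$ and $h^{\top}H(x)h\le0$, the norm $\|Lh\|$ is bounded away from zero. Hence, for large $M$, the new Hessian is positive definite on the ball $\|x\|\le2\beta$. This step does not affect (2.3).

Third, replace the function by a polynomial so close to it in the $C^2$ norm on that ball that the Hessian stays positive definite there.

Finally add $(\|x\|/2\beta)^{2N}$, whose Hessian is at least $\frac{N}{2\beta^2}(\|x\|/2\beta)^{2N-2}$ times the identity. For large $N$, the sum has positive definite Hessian outside the ball as well. The gradient of the added term tends to zero uniformly on $S$ as $N\to\infty$.

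Each of the first, third and fourth changes can be given Lipschitz constant at most $c/6$ on $S$. We thus obtain strictly convex polynomials $Q_j$ satisfying (2.3) with $c/2$.

By Hoffman's error bound [9], there is a constant $\kappa$ such that, for all $x,y\in S$, some $y'\in S$ has $Ly'=Lx$ and $\|y-y'\|\le\kappa\|L(y-x)\|_1$. Let $\Lambda$ be a common Lipschitz constant of the $Q_j$ on $S$, and put $B=\kappa(\Lambda+c/2)$. Comparing $y$ with $y'$ gives

$$\min_j\bigl(Q_j(y)-Q_j(x)\bigr)\le-\frac c2\|y-x\|+B\|L(y-x)\|_1\qquad(x\in K,\ y\in S).$$

Define $P_j=Q_j-B\sum_iL_i$. Given $x\in K$ and $y\in S$, put $h=y-x$ and

$$\nu=\max\Bigl\{0,\ -\min_i\bigl(F_i(y)-F_i(x)\bigr)\Bigr\}.$$

Since $L_ih\ge-\nu$ for all $i$, we have $\|Lh\|_1-\sum_iL_ih\le2p\nu$. Therefore

$$-\nu\le\min_j\bigl(P_j(y)-P_j(x)\bigr)\le-\frac c2\|h\|+2pB\nu .$$

So $\nu\ge c\|h\|/(2+4pB)$, which shows that $K$ is sharp. □

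## 3. Problems with two nonlinear objectives

The idea is to give each face its own range of objective values. We first show it in a case where all constants are explicit.

### 3.1. BIOBJECTIVE PROBLEMS ON A SIMPLEX

EXAMPLE 1. Let $S$ be a simplex with barycentric coordinates $x_0,\dots,x_n$, and let $0<\delta<1/4$. Number the edges $\{i,j\}$, $i<j$, in lexicographic order. For the edge $\{i,j\}$ with number $e$, put

$$g_e=1-x_i-x_j,\qquad a_e=x_j-\delta-g_e/\delta,\qquad b_e=x_i-\delta-g_e/\delta .$$

With $R=1+2/\delta$ and $u_+=\max\{u,0\}$, define the convex functions

$$F_1=\sum_eR^{e}(a_e)_+,\qquad F_2=\sum_eR^{-e}(b_e)_+ .$$

If $a_e(y)>0$, then $y_j>\delta$, and all coordinates other than $y_i,y_j$ are smaller than $\delta$. The same holds for $b_e$, with $y_i>\delta$.

Let $x$ lie on the edge $e$, with $x_i,x_j\ge2\delta$, and suppose that $F(y)\ge F(x)$. The terms of $F_1$ with index below $e$ add up to less than $R^e\delta/2$, so $a_{e'}(y)>0$ for some $e'\ge e$. Similarly, $b_{e''}(y)>0$ for some $e''\le e$.

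By the observation above, either $e'=e''$, or the larger vertex of $e'$ is the smaller vertex of $e''$. The latter would give $e'<e''$, so $e'=e''=e$. Then $y_i,y_j>\delta$, and only the terms of index $e$ are nonzero at $y$. The same is true at $x$. It follows that $y_i\ge x_i$ and $y_j\ge x_j$, that is, $y=x$.

Thus every dominator contains a fraction $1-4\delta$ of each of the $\binom{n+1}{2}$ edges. □

### 3.2. MULTIPLE-OBJECTIVE PROBLEMS ON A POLYTOPE

Put $p=k-2$. We slice $S$ by the fibres of a linear map $L:\mathbb R^n\to\mathbb R^p$, so that the $d$-faces of $S$ become edges of the slices.

Call $L$ *admissible* if it is injective on every $p$-face of $S$. Almost every $L$ is admissible. For such $L$, the direction space of each $d$-face meets $\ker L$ in a line. Fix a linear functional $m$ which is nonzero on all these lines. Then $(L,m)$ is injective on every $d$-face.

Let $W\subset\mathbb R^p$ be the union of the hyperplanes $L(\operatorname{aff}\rho)$, where $\rho$ runs over the $(p-1)$-faces, with $W=\emptyset$ if $p=0$. The components of $\mathbb R^p\setminus W$ are called *cells*. Define

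$$Z_L=\mathscr F^{k-2}\cup\bigl(\mathscr F^{k-1}\cap L^{-1}(W)\bigr).$$

For a $p$-face $\tau$, let $v_\tau(t)$ be the point of $\operatorname{aff}\tau$ mapped by $L$ to $t$. It is an affine function of $t$.

LEMMA 7. *Let $C$ be a cell, and let $\sigma$ be a $d$-face with $L(\sigma)\cap C\neq\emptyset$. Then $\sigma$ has distinct facets $\sigma^-$ and $\sigma^+$ such that, for all $t\in C$:*

1. *$\sigma\cap L^{-1}(t)=[v_{\sigma^-}(t),v_{\sigma^+}(t)]$.*
2. *The endpoints of this segment lie in $\operatorname{ri}\sigma^-$ and $\operatorname{ri}\sigma^+$, and its other points lie in $\operatorname{ri}\sigma$.*
3. *$m(v_{\sigma^-}(t))<m(v_{\sigma^+}(t))$.*

*Proof.* The relative boundary of a $p$-face $\tau$ is mapped into $W$. Since $C$ is connected, either $C\cap L(\tau)=\emptyset$ or $C\subset L(\operatorname{ri}\tau)$.

Take $t_0\in L(\sigma)\cap C$. The line $\operatorname{aff}\sigma\cap L^{-1}(t_0)$ meets the boundary of $\sigma$, and does so only in relative interiors of facets. It is transversal to these facets, by admissibility. So it cuts $\sigma$ in a nondegenerate segment with endpoints in two distinct facets $\sigma^\pm$.

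By the first paragraph, $v_{\sigma^\pm}(t)\in\operatorname{ri}\sigma^\pm$ for all $t\in C$. An open segment joining relative interior points of distinct facets lies in $\operatorname{ri}\sigma$, and 1 and 2 follow. Finally, $m(v_{\sigma^+}(t)-v_{\sigma^-}(t))$ has no zero in $C$, so 3 holds for a suitable labelling. □

PROPOSITION 8. *Let $L$ be admissible and let $K\subset\mathscr F^{k-1}\setminus Z_L$ be compact. Then there are strictly convex polynomials $P_1,P_2$ such that $K$ is sharp for $(L_1,\dots,L_{k-2},P_1,P_2)$.*

*Proof.* We construct $G_1,G_2$ as required in Lemma 6, working above one cell $C$ at a time. Since $L(K)$ misses $W$, the sets $T_C=L(K)\cap C$ and $Y=S\cap L^{-1}(T_C)$ are compact. We only consider cells with $T_C\ne\emptyset$.

*Ordering the faces.* Fix $t_0\in C$. List the $d$-faces whose images meet $C$ as $\sigma_1,\dots,\sigma_N$, so that $m(v_{\sigma_j^-}(t_0))$ is nondecreasing in $j$. By Part 3 of Lemma 7,

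$$\sigma_i^+=\sigma_j^-\ \Longrightarrow\ i<j. \tag{3.4}$$

On $L^{-1}(C)$ define

$$s_j(x)=\frac{m(x)-m(v_{\sigma_j^-}(Lx))}{m(v_{\sigma_j^+}(Lx))-m(v_{\sigma_j^-}(Lx))}.$$

This function is smooth, is affine on each fibre, and runs from $0$ to $1$ along each segment $\sigma_j\cap L^{-1}(t)$. Since $K$ is compact and misses $\mathscr F^{k-2}$, there is $0<\delta<1/4$ such that $2\delta\le s_j\le1-2\delta$ on $K\cap Y\cap\sigma_j$ for all $j$.

*Separating the faces.* For $M>0$ put

$$a_j=s_j-\delta-Mg_{\sigma_j},\qquad b_j=1-s_j-\delta-Mg_{\sigma_j},$$

and let $A_j=\{y\in Y:a_j(y)\ge0\}$ and $B_j=\{y\in Y:b_j(y)\ge0\}$. As $M\to\infty$, these compact sets decrease to

$$A_j^\infty=\{y\in Y\cap\sigma_j:s_j(y)\ge\delta\}\subset\operatorname{ri}\sigma_j\cup\operatorname{ri}\sigma_j^+,$$

$$B_j^\infty=\{y\in Y\cap\sigma_j:s_j(y)\le1-\delta\}\subset\operatorname{ri}\sigma_j\cup\operatorname{ri}\sigma_j^- .$$

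Distinct faces have disjoint relative interiors. So (3.4) gives $A_i^\infty\cap B_j^\infty=\emptyset$ for $i>j$. Moreover, $A_j^\infty\cap B_j^\infty$ lies in $\operatorname{ri}\sigma_j$, and hence misses every other $\sigma_i$. By compactness, we can fix $M$ so large that

$$A_i\cap B_j=\emptyset\quad\text{for } i>j, \tag{3.5}$$

$$A_j\cap B_j\cap(A_i\cup B_i)=\emptyset\quad\text{for } i\ne j. \tag{3.6}$$

*The two functions.* Let $U>0$ bound all the functions $(a_j)_+^3$ and $(b_j)_+^3$ on $Y$, and put $R=1+2U/\delta^3$. The functions

$$G_1^C=\sum_{j=1}^NR^{j}(a_j)_+^3,\qquad G_2^C=\sum_{j=1}^NR^{-j}(b_j)_+^3$$

are $C^2$ on $L^{-1}(C)$ and convex on each fibre.

Let $x\in K\cap Y\cap\sigma_j$, let $y\in S$ satisfy $Ly=Lx$, and write

$$\Delta=\min\{G_1^C(y)-G_1^C(x),\ G_2^C(y)-G_2^C(x)\}.$$

We have $a_j(x),b_j(x)\ge\delta$. By (3.6),

$$G_1^C(x)=R^ja_j(x)^3\ge R^j\delta^3,\qquad G_2^C(x)=R^{-j}b_j(x)^3\ge R^{-j}\delta^3 .$$

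Suppose first that $y\notin A_j\cap B_j$. By (3.5), either $y$ lies in no $A_i$ with $i\ge j$, or it lies in no $B_i$ with $i\le j$. In the first case,

$$G_1^C(y)\le U\sum_{i<j}R^i\le \frac{R^jU}{R-1}=\frac{R^j\delta^3}{2}.$$

In the second case, likewise, $G_2^C(y)\le R^{-j}\delta^3/2$. Hence

$$\Delta\le-\frac{R^{-N}\delta^3}{2}\le-\frac{R^{-N}\delta^3}{2\operatorname{diam}S}\,\|y-x\| .$$

Suppose now that $y\in A_j\cap B_j$. By (3.6), only the terms of index $j$ can be nonzero at $y$. One of the differences $a_j(y)-a_j(x)$ and $b_j(y)-b_j(x)$ equals $-h$, where

$$h=|s_j(y)-s_j(x)|+Mg_{\sigma_j}(y).$$

Since $u^3-(u-h)^3\ge\delta^2h$ whenever $u\ge\delta$ and $0\le h\le u$, we get $\Delta\le-R^{-N}\delta^2h$. Also,

$$|m(y-x)|\le\|m\|\,(\operatorname{diam}S)\,|s_j(y)-s_j(x)| .$$

Lemma 5 with $\pi=(L,m)$ therefore bounds $\|y-x\|$ by a constant multiple of $h$.

In both cases $\Delta\le-c_C\|y-x\|$, with $c_C>0$ independent of $x$ and $y$.

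*Joining the cells.* Choose a smooth function $\chi_C\ge0$ on $\mathbb R^p$, with compact support in $C$, equal to $1$ on $T_C$. For $p=0$ take $\chi_C=1$. Put

$$G_i(x)=\sum_C\chi_C(Lx)\,G_i^C(x),\qquad i=1,2,$$

where each term is extended by zero. These functions are $C^2$ on $\mathbb R^n$ and convex on each fibre. There are finitely many cells, so (2.3) holds with $c=\min_Cc_C$. Lemma 6 completes the proof. □

We can now state the main result, for a general way of weighting the points of the skeleton.

PROPOSITION 9. *Let $S$ be a polytope of dimension $n$, let $2\le k\le n$, and let $\varepsilon>0$. Let $\mu$ be a finite Borel measure on $\mathscr F^{k-1}$ with $\mu(\mathscr F^{k-2})=0$. Then there are linear functions $F_1,\dots,F_{k-2}$, strictly convex polynomials $F_{k-1},F_k$, and a compact set $K\subset\mathscr F^{k-1}$, sharp for $F$, such that*

$$\mu(\mathscr F^{k-1}\setminus K)<\varepsilon .$$

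*Proof.* We first find an admissible $L$ with $\mu(Z_L)=0$. For $p=0$ there is nothing to prove, so let $p\ge1$.

Let $x\in\mathscr F^{k-1}\setminus\mathscr F^{k-2}$, and let $\rho$ be a $(p-1)$-face. Since $S\cap\operatorname{aff}\rho=\rho$, the affine hull of $\rho\cup\{x\}$ has dimension $p$. Almost every $L$ is injective on it, and then $Lx\notin L(\operatorname{aff}\rho)$. Thus each such $x$ lies outside $Z_L$ for almost every $L$. By Fubini's theorem, $\mu(Z_L)=0$ for almost every $L$.

Fix such an admissible $L$. By inner regularity, there is a compact $K\subset\mathscr F^{k-1}\setminus Z_L$ with $\mu(\mathscr F^{k-1}\setminus K)<\varepsilon$. Apply Proposition 8. □

Taking $\mu=w$ and using Lemma 4, we obtain

COROLLARY 10. *For every polytope $S$ of dimension $n$, every $2\le k\le n$ and every $\varepsilon>0$, there are $F$, consisting of $k-2$ linear functions and two strictly convex polynomials, and a compact set $K\subset\mathscr F^{k-1}$, sharp for $F$, with*

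$$w(K)>f_{k-1}-\varepsilon .$$

*Every dominator contains $K$, and hence more than a fraction $1-\varepsilon$ of the volume of every $(k-1)$-face. This remains true under all perturbations of the objectives with sufficiently small Lipschitz constant on $S$.*

REMARK 11. For $k=2$, $Z_L$ is the vertex set. So any compact subset of the edges which avoids the vertices can be forced into every dominator. For $k\ge3$, $Z_L$ may also contain finitely many hyperplane sections of the $(k-1)$-faces, and we do not know whether these can always be dispensed with. The proof gives no explicit bound on the degrees of the two polynomials.

## 4. Problems with continuous objectives

Corollary 10 forces almost all of every face into the dominator. We now show that whole faces obey a much stronger restriction.

PROPOSITION 12. *Let $F_1,\dots,F_k$ be continuous and quasiconvex on $S$. Then there is a closed dominator $D\subset\mathscr F^{d}$ such that the $d$-faces contained in $D$ include no nonempty cycle. In particular, $D$ contains at most $r_d$ whole $d$-faces, and $\omega[F;S]<f_d$.*

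*Proof.* By Proposition 2 and Zorn's lemma, there is a set $D$ which is minimal under inclusion among the closed dominators in $\mathscr F^d$.

We first show that no point $y\in D$ is *strictly dominated*, meaning that some $z\in S$ has $F_i(z)>F_i(y)$ for all $i$. The points of $D$ which are not strictly dominated form a closed set $D'$. Given $x\in S$, a maximizer of $\sum_iF_i$ on $\{y\in D:F(y)\ge F(x)\}$ belongs to $D'$, because $D$ is a dominator. So $D'$ is a dominator, and $D'=D$.

Suppose that $\Gamma$ is a nonempty cycle whose union $X$ lies in $D$, and take $\sigma\in\Gamma$. For $l=1,2,\dots$, the set

$$E_l=\{x\in\sigma:\ F(y)\ge F(x)\text{ for some }y\in D\text{ with }\|y-x\|\ge1/l\}$$

is closed. If it had interior points in $\sigma$, it would contain a nonempty relatively open set $O\subset\operatorname{ri}\sigma$ of diameter less than $1/l$. Then $D\setminus O$ would be a smaller closed dominator. Hence, by Baire's theorem, some $x\in\operatorname{ri}\sigma$ lies in no $E_l$. For this point,

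$$y\in D,\ F(y)\ge F(x)\ \Longrightarrow\ y=x. \tag{4.7}$$

Let $V=\mathbb R^k/\mathbb R(1,\dots,1)$, a space of dimension $d$, and let $\varphi(y)\in V$ be the class of $F(y)-F(x)$. If $y\in X$ and $\varphi(y)=0$, then either $F(y)\ge F(x)$ or $y$ is strictly dominated. Hence $y=x$. So $\varphi$ maps the pair $(X,X\setminus\{x\})$ to $(V,V\setminus\{0\})$.

We use homology with coefficients in $\mathbb Z_2$, see [8]. The class of $\Gamma$ in $H_d(X)$ maps to the generator of

$$H_d(X,X\setminus\{x\})\cong H_d(\sigma,\sigma\setminus\{x\})\cong\mathbb Z_2 .$$

Since $H_d(V)=0$, the induced map

$$\varphi_*:H_d(\sigma,\sigma\setminus\{x\})\to H_d(V,V\setminus\{0\}) \tag{4.8}$$

is zero. We now show that quasiconvexity makes it an isomorphism.

Each set $\{y\in\sigma:F_i(y)<F_i(x)\}$ is convex, is open in $\sigma$, and misses $x\in\operatorname{ri}\sigma$. Separating as in the proof of [2, Proposition 19], we find linear functionals $\ell_i$ on the direction space of $\sigma$ such that

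$$y\in\sigma,\ F_i(y)<F_i(x)\ \Longrightarrow\ \ell_i(y-x)<0. \tag{4.9}$$

Let $y\in\sigma\setminus\{x\}$. By (4.7) and (4.9), there is $i$ with $F_i(y)<F_i(x)$ and $\ell_i(y-x)<0$. Applying this to $x-\eta(y-x)$, with $\eta>0$ small, gives $j$ with $\ell_j(y-x)>0$. Then $F_j(y)\ge F_j(x)$, by (4.9). Thus, for every $\theta\in[0,1]$, the vector

$$(1-\theta)\bigl(F(y)-F(x)\bigr)+\theta\bigl(\ell_1(y-x),\dots,\ell_k(y-x)\bigr)$$

has a negative $i$th coordinate and a nonnegative $j$th coordinate. Its class in $V$ is therefore nonzero.

So $\varphi|_\sigma$ is homotopic, as a map of pairs, to an affine map vanishing only at $x$. That map is injective, and $\dim\sigma=\dim V$. Hence (4.8) is an isomorphism, a contradiction.

Finally, $r_d<f_d$, so the closed set $D$ misses a nonempty relatively open subset of some $d$-face. Thus $w(D)<f_d$. □

Together with Corollary 10, this shows that on every polytope the supremum of $\omega[F;S]$ over continuous quasiconvex $F$ equals $f_{k-1}$ and is not attained.

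## 5. Problems with one nonlinear objective

When $k-1$ objectives are affine, the number $r_d$ bounds the total size, and not only the number of whole faces.

LEMMA 13. *Let $\Gamma$ be a cycle of $d$-faces, and let the linear map $\pi:\mathbb R^n\to\mathbb R^d$ be injective on each of them. Then the image of each member of $\Gamma$ is covered by the images of the others.*

*Proof.* Let $\sigma\in\Gamma$. Take $t\in\pi(\sigma)$ outside the hyperplanes spanned by the images of the facets of members of $\Gamma$. Choose a ray from $t$ missing the images of all $(d-2)$-faces.

For $\sigma'\in\Gamma$, the ray meets exactly one facet of $\pi(\sigma')$ if $t\in\pi(\sigma')$, and zero or two facets otherwise. The sum of these numbers is even, because $\Gamma$ is a cycle. So $t\in\pi(\sigma')$ for some $\sigma'\neq\sigma$. Such points $t$ are dense in $\pi(\sigma)$, and the union of the other images is closed. □

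PROPOSITION 14. *If $F_1,\dots,F_{k-1}$ are affine and $F_k$ is quasiconvex on $S$, there is a dominator $D\subset\mathscr F^{k-1}$ with $w(D)\le r_{k-1}$.*

*Proof.* Let $\pi$ be the linear part of $(F_1,\dots,F_d)$. Call a face *regular* if $\pi$ is injective on it. A regular face has dimension at most $d$. Each vertex of a fibre $S\cap\pi^{-1}(t)$ lies in a regular face, namely the face containing it in its relative interior.

For regular $\rho$ and $t\in\pi(\rho)$, let $x_\rho(t)$ be the point of $\rho$ mapped to $t$. For each $t\in\pi(S)$, select a regular face $\rho$ with $t\in\pi(\rho)$ maximizing $F_k(x_\rho(t))$, breaking ties by a fixed order of the faces. Let $T_\rho$ be the set of $t$ for which $\rho$ is selected, and put

$$D=\bigcup_\rho x_\rho(T_\rho).$$

On each fibre, $F_k$ attains its maximum at a vertex and the other objectives are constant. Hence $D$ is a dominator. The sets $T_\rho$ are disjoint. They are Lebesgue measurable, because the functions $F_k\circ x_\rho$ have convex sublevel sets.

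List the regular $d$-faces as $\sigma_1,\dots,\sigma_N$, so that $v_j=\operatorname{vol}\pi(\sigma_j)$ is nondecreasing, and put $u_j=\operatorname{vol}T_{\sigma_j}$. The other $d$-faces meet $D$ only in their boundaries, so $w(D)=\sum_ju_j/v_j$.

As in the greedy algorithm for matroids [5], let $J$ be the set of indices $j$ for which the boundary of $\sigma_j$ is not a sum modulo $2$ of boundaries of earlier faces. Then $|J|\le r_d$. If $j\notin J$, then $\sigma_j$ forms a cycle with some earlier faces indexed by $J$. By Lemma 13, for each $l$,

$$\sum_{j\le l}u_j\le\operatorname{vol}\bigcup_{j\le l}\pi(\sigma_j)=\operatorname{vol}\bigcup_{j\le l,\ j\in J}\pi(\sigma_j)\le\sum_{j\le l,\ j\in J}v_j .$$

Multiply this inequality by $1/v_l-1/v_{l+1}\ge0$, where $1/v_{N+1}=0$, and sum over $l$. The result is $w(D)\le|J|\le r_d$. □

PROPOSITION 15. *Let $S$ be the cube $[0,1]^n$ or the simplex $\{x\ge0:\sum_jx_j\le1\}$, and let $\varepsilon>0$. There are linear functions $F_1,\dots,F_{k-1}$ and a strictly convex polynomial $F_k$ for which every dominator has size greater than $r_{k-1}-\varepsilon$.*

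*Proof.* For the simplex, let $\mathscr T_j$ be the family of $j$-faces containing the origin. For the cube, let $\mathscr T_0$ consist of the origin. For $j\ge1$, let $\mathscr T_j$ consist of the $j$-faces on which all coordinates preceding the first free coordinate are zero.

The $j$-faces outside $\mathscr T_j$ correspond bijectively to the members of $\mathscr T_{j+1}$. In the simplex, add the origin as a vertex. In the cube, free the first coordinate fixed at $1$. By (2.1) and induction, $|\mathscr T_d|=r_d$.

Each $\sigma\in\mathscr T_d$ has a set $I(\sigma)$ of $d$ free coordinates, the others being fixed at $0$ or $1$. Put

$$K_\sigma=\{x\in\sigma:\ \delta\le x_j\le1-\delta\text{ for all }j\in I(\sigma)\},$$

with $\delta>0$ so small that $K=\bigcup_{\sigma\in\mathscr T_d} K_\sigma$ has size greater than $r_d-\varepsilon$.

Let $q_j=(1,j,\dots,j^{d-1})$ for $1\le j\le n$. Any $d$ of these vectors are linearly independent. Hence, for $\theta>1$, the map

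$$\pi(x)=\sum_{j=1}^n\theta^jx_jq_j$$

is injective on each $\sigma\in\mathscr T_d$. We claim that the sets $\pi(K_\sigma)$ are pairwise disjoint when $\theta$ is large.

Let $\sigma\ne\sigma'$, $x\in K_\sigma$ and $x'\in K_{\sigma'}$. Put $z=x-x'$ and $I=I(\sigma)\cap I(\sigma')$. For $j\notin I$, either $z_j=0$ or $|z_j|\ge\delta$, and the latter occurs for some $j\notin I$. Let $l$ be the largest such index, and put $I'=\{j\in I:j>l\}$.

If $|I'|=d$, then $l$ precedes all free coordinates of both faces, so $z_l=0$, which is false. Hence $|I'|\le d-1$. Let $\eta>0$ be the least distance from one of the $q_j$ to the span of at most $d-1$ others. The distance from $\pi(z)$ to the span of $\{q_j:j\in I'\}$ is at least

$$\delta\eta\theta^l-\sum_{j<l}\theta^j\|q_j\| .$$

For large $\theta$ this is positive for every $l$, which proves the claim.

Choose smooth functions $\chi_\sigma$ on $\mathbb R^d$, equal to $1$ on $\pi(K_\sigma)$ and to $0$ on $\pi(K_{\sigma'})$ for $\sigma'\neq\sigma$. The function

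$$G(x)=-\sum_{\sigma\in\mathscr T_d}\chi_\sigma(\pi x)\,g_\sigma(x)$$

is affine on each fibre of $\pi$. If $x\in K_\sigma$, $y\in S$ and $\pi y=\pi x$, then $G(y)-G(x)=-g_\sigma(y)$. So (2.3) follows from Lemma 5. Now apply Lemma 6, with $L=\pi$ and $q=1$, and Lemma 4. □

REMARK 16. The ratio $r_{k-1}/f_{k-1}$ equals $k/(n+1)$ for the simplex. For the cube it is at most $f_{k-2}/f_{k-1}=2(k-1)/(n-k+2)$. For fixed $k$ and growing $n$, problems on these polytopes with one nonlinear objective therefore need a vanishing fraction of the skeleton. By Corollary 10, a second nonlinear objective can bring this fraction arbitrarily close to $1$.

## 6. Application: Limits of localization and pruning

Dominators are used in [2] in two ways. They localize optimal solutions of the problems $\max_{x\in S}\Phi(F(x))$, simultaneously for all componentwise nondecreasing $\Phi$. For $k=2$, they are also refined by Algorithm 1 of that paper, which repeatedly bisects segments of the edges and discards dominated ones. Our examples limit both uses.

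COROLLARY 17. *Let $F$ and $K$ be as in Corollary 10.*

1. *If $D\subset S$ contains a maximizer of $\Phi\circ F$ on $S$ for every continuous componentwise nondecreasing $\Phi$, then $w(D)>f_{k-1}-\varepsilon$.*
2. *Let $k=2$. Suppose that a dominator is a union of segments, each contained in an edge and having at most $2^{-s}$ times its length. Then there are more than $(f_1-\varepsilon)2^s$ segments.*

*Proof.* For $x\in K$ take $\Phi(z)=\min_i(z_i-F_i(x))$. By (2.2), $x$ is the only maximizer of $\Phi\circ F$. Hence $K\subset D$, which gives 1. In 2, the segments cover $K$, and each has size at most $2^{-s}$. □

Bisecting all edges $s$ times, with no pruning at all, produces $2^sf_1$ segments. On these instances, no deletion rule that preserves a dominator can remove more than $\varepsilon2^s$ of them, at any depth $s$.
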